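# Online Set Cover with Exponential Holding Times: An $\tilde\Omega(\log^{5/2} n)$ Lower Bound for Deterministic Allocation without Reassignment

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kuhnle, Li and Thai allocate resource blocks for device-to-device communication by deterministic online set multicover. Their $O(\log n\log m)$ competitive ratio, for $n$ devices and $m$ interference-free sets, applies to arrivals only. We show that on general set systems no deterministic algorithm keeps this ratio under random departures unless it reassigns blocks. Suppose each device needs one block and stays for an independent exponential time with an announced rate in $[1,\Delta]$. We compare the expected number of blocks in use with the expected optimum at every moment. For $\log^{16}n\le m\le n$ and $\Delta\le n$, every deterministic algorithm has ratio $\tilde\Omega(\log^{3/2}n\sqrt{\log m\log 2\Delta})$. This is tight up to powers of $\log\log n$ when all rates are equal, and for every such $\Delta$ when devices arrive in a short burst. In both cases a randomized algorithm achieves $\tilde O(\log n\log m)$. For bursts with $m=\Delta=n$, the optimal deterministic ratio is therefore $\tilde\Theta(\log^{5/2}n)$, while randomization gives $\tilde O(\log^2 n)$.**

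## I. INTRODUCTION

In device-to-device (D2D) communication, devices that do not interfere can share a resource block (RB). A base station that wants to use few RBs must cover its devices by few interference-free sets. Devices come and go, and moving a device to another RB costs control signals, so it is desirable to leave old assignments alone.

Kuhnle, Li and Thai [1] treat this task as online set multicover. They present a randomized $O(\log n\log m)$-competitive algorithm, derandomize it with the same ratio, and add a rule for departures. The resulting algorithm, ODSRA, has no guarantee once devices leave. In their simulations with random additions and removals, however, it stays close to an allocation recomputed after every change.

This suggests asking whether the guarantee extends to random departures. Adversarial departures force a ratio of $\Omega(\sqrt n)$, because they encode universal set cover [6]. We use the standard model of call traffic instead: arrivals are arbitrary, and holding times are independent and exponential.

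The answer depends on whether the algorithm is randomized. Without departures, the known deterministic and randomized lower bounds both match $\log n\log m$ up to doubly logarithmic factors [2], [4]. With random departures, derandomization can cost a factor of about $\sqrt{\log n}$.

Our contributions follow. Here $\log^{16}n\le m\le n$, departure rates lie in $[1,\Delta]$ with $\Delta\le n$, and tildes hide powers of $\log\log n$.

- We prove a deterministic lower bound of $\tilde\Omega(\log^{3/2}n\sqrt{\log m\log2\Delta})$, already for devices that need one RB (Theorem 1).
- In the model of [1], requirements change as secondary devices join and leave. There we obtain $\tilde\Omega(\log^{3/2}n\log m)$ even if all secondary devices have the same rate (Corollary 1). The release rule of ODSRA forces $\Omega(\sqrt n)$ with $m=O(n)$, even with randomization (Proposition 1).
- For devices that need one RB, we give randomized and deterministic algorithms (Theorems 2 and 3, Corollary 2). They yield the following bounds.

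| Setting | Deterministic ratio | Randomized ratio |
|---|---|---|
| $\Delta=1$, any arrival times | $\tilde\Theta(\log^{3/2}n\log^{1/2}m)$ | $O(\log n\log m)$ |
| $m=\Delta=n$, one burst | $\tilde\Theta(\log^{5/2}n)$ | $\tilde O(\log^2n)$ |
| $m=\Delta=n$, any arrival times | $\tilde\Omega(\log^{5/2}n)$ and $\tilde O(\log^3n)$ | $O(\log^3n)$ |

Section II defines the problems. Section III proves the lower bounds, and Section IV gives the algorithms. Section V discusses related work, and Section VI concludes.

## II. MODEL AND PROBLEM DEFINITION

### A. Network Model

The base station knows a universe $E$ of at most $n$ primary devices and a collection $\mathcal S$ of at most $m$ interference-free sets covering $E$. We assume $n\ge4$ and $m\ge2$. Logarithms are to base 2, except for $\ln$.

A set is *in use*, and occupies one RB, while some present device is assigned to it. As in the competitive analysis of [1], $\mathcal S$ is an arbitrary set system. We do not claim that our examples arise from a geometric interference model. Their sets can be made maximal by adding to each set its own device that never arrives.

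### B. Problem Definition

**Problem 1 (Online Set Cover with Holding Times).** *Devices of $E$ arrive one by one, each at most once, and several may share an arrival time. Device $e$ arrives at time $a_e\ge0$ and announces a rate $\mu_e\in[1,\Delta]$. It must at once be assigned, permanently, to a set containing it. It leaves after an independent exponential time of rate $\mu_e$.*

**Problem 2 (Changing Requirements).** *Secondary devices arrive one by one. Each attaches to a primary device and stays for an independent exponential time of rate 1. A primary device $e$ with $k_e$ secondary devices must hold $k_e$ distinct sets containing $e$, and the input always permits this. It acquires one set when $k_e$ increases and releases one, of the algorithm's choice, when $k_e$ decreases. No other changes are allowed.*

Arrivals are fixed in advance, independently of the holding times and of the algorithm's coins. The algorithm may observe departures. After the arrivals at time $t$, let $\mathrm{ALG}(t)$ be the number of sets in use. Let $\mathrm{OPT}(t)$ be the size of a smallest cover, or multicover, of the current requirements.

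**Definition (Competitive ratio).** An algorithm is *$\alpha$-competitive* if $\mathbb E[\mathrm{ALG}(t)]\le\alpha\,\mathbb E[\mathrm{OPT}(t)]$ for every arrival sequence and every $t$.

Put $q=\lceil\ln n\rceil$ and $\sigma=q/\Delta$. An input to Problem 1 is a *burst* if all arrival times lie in $[0,\sigma]$.

## III. LOWER BOUNDS

### A. Unit Requirements

**Theorem 1.** *Let $n$ be sufficiently large, $\log^{16}n\le m\le n$, and $1\le\Delta\le n$. There is a set system on which every deterministic algorithm for Problem 1 has competitive ratio*
$$\Omega\!\left(\frac{\log^{3/2}n\,\sqrt{\log m\,\log 2\Delta}}{(\log\log n)^{3/2}}\right),$$
*even if all devices arrive at time 0.*

The input consists of phases, each of which outlives the earlier ones. A device can be served by a set private to its phase or by a set shared among all phases. Using private sets in every phase is wasteful at time 0, when shared sets would cover everything. Using shared sets in one phase is wasteful later, if only that phase remains. The private sets follow the lower-bound construction of Alon et al. [2].

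*1) Construction:* Let $\Lambda=\lfloor\log n\rfloor$, $U=\lfloor\log\Delta\rfloor$, $M=\Lambda^5$, and
$$k=\Big\lfloor\frac{\Lambda}{12}\Big\rfloor,\quad r=\Big\lfloor\frac{\log m}{16\log\Lambda}\Big\rfloor,\quad \ell=\Big\lfloor\frac{\Lambda}{40\log\Lambda}\Big\rfloor,\quad L=\ell(U+1),\quad \rho=\Big\lceil\sqrt{\frac{Lr}{\log\Lambda}}\Big\rceil .$$
For large $n$ we have $1\le r\le\Lambda$, $\ \log\Lambda\le L\le\Lambda^2$, $\ \rho\le\Lambda^2$, and $kr+2k\rho\le\Lambda^3$.

The $L$ phases are the pairs $d=(u,i)$ with $0\le u\le U$ and $\ell<i\le2\ell$. They are ordered by decreasing $u$, and then by increasing $i$. Define
$$\mu_d=2^u,\qquad\theta_d=M^i,\qquad t_d=(\ln\theta_d)/\mu_d .$$
Devices of phase $d$ have rate $\mu_d$, so each survives until $t_d$ with probability $1/\theta_d$. If $d'=(u',i')$ precedes $d=(u,i)$, then $2^{u'-u}i\ge i'+1$. Hence
$$\theta_{d'}\exp(-\mu_{d'}t_d)=M^{\,i'-2^{u'-u}i}\le 1/M.\tag{1}$$

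The set system consists of $N$ disjoint *clusters*, where $1\le N\le m^{1/4}$. One cluster suffices for Theorem 1, but Corollary 1 needs more. Each cluster has the following sets and devices.

- There is a *shared set* $(y,z)$ for each row $y\in[\rho]$ and column $z\in[2k]$.
- For each phase, there is a *private set* for every partial function $f$ from $[kr^2]$ to $[k]$ whose domain has size $r$.
- There are $\Lambda^3\theta_d$ devices of each *type* $(d,b,A,y,B)$, where $d$ is a phase, $b\in[kr^2]$, $\emptyset\ne A\subseteq[k]$, $y\in[\rho]$ and $B\subseteq[2k]$. Such a device lies in the private sets $f$ of phase $d$ with $f(b)$ defined and in $A$. It also lies in the shared sets $(y,z)$ with $z\in B$.

Since $8^k$, $M^{2\ell}$ and $N$ are each at most $n^{1/4}$, there are at most $\Lambda^{10}n^{3/4}\le n$ devices. Each phase of a cluster has at most $(kr)^{2r}\le m^{1/4}$ private sets. So there are at most $2\Lambda^3m^{1/2}\le2m^{11/16}\le m$ sets.

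*2) The Adversary:* All devices arrive at time 0, before any departure. The adversary can therefore simulate the algorithm and fix the resulting input in advance.

Consider phase $d$ in one cluster. A private set of this phase is *used* once a device is assigned to it. A shared set is *heavy* once $\theta_d$ devices of this phase are assigned to it. The phase ends with a *private outcome* when $kr$ private sets are used, or with a *shared outcome* when $k\rho$ shared sets are heavy. Until then, the adversary presents a new device of type $(d,b,A,y,B)$, chosen as follows.

- For the current index $b$, the set $A$ consists of the values in $[k]$ that no used set takes at $b$. At the start, and whenever $A$ becomes empty, the adversary first moves to an index $b$ outside the domains of all used sets. One exists because these domains contain fewer than $kr^2$ indices.
- The row $y$ is the first with fewer than $k$ heavy sets, and $B$ consists of its columns that are not heavy. Thus $|B|>k$.

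Each device must go to an unused private set or to a shared set that is not heavy. So the phase ends after at most $kr+2k\rho\theta_d\le\Lambda^3\theta_d$ devices, and no type runs out.

**Claim 1.** *One private set covers all devices presented in one phase of one cluster.*

*Proof.* An index is abandoned only after $k$ new private sets have been used, so at most $r$ indices occur. They are distinct, since an abandoned index lies in the domain of a used set. The sets $A$ presented with an index $b$ are nested and nonempty. Choose $f(b)$ in the last of them, and extend $f$ arbitrarily to a domain of size $r$. □

**Claim 2.** *At most $\rho(1+\log L)$ shared sets cover all devices presented in one cluster.*

*Proof.* Fix a row. Within a phase, the sets $B$ presented for this row are nested, so it suffices to hit the last one. This gives at most $L$ subsets of $[2k]$, each of size greater than $k$. By averaging, some column lies in more than half of those not yet hit. So $1+\log L$ columns suffice. □

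*Proof of Theorem 1.* The adversary plays each phase in all clusters before starting the next. It stops as soon as a phase has a shared outcome in at least $N/2$ clusters.

Suppose this happens in phase $d$. Each heavy set is in use at time $t_d$ with probability at least $1-(1-1/\theta_d)^{\theta_d}\ge1/2$. The optimum can cover phase $d$ by Claim 1 and spend one set on each earlier survivor. By (1),
$$\mathbb E[\mathrm{ALG}(t_d)]\ge Nk\rho/4,\qquad\mathbb E[\mathrm{OPT}(t_d)]\le N+NL\Lambda^3/M\le2N.\tag{2}$$

Otherwise each of the $L$ phases has a private outcome in at least $N/2$ clusters. By Claim 2,
$$\mathrm{ALG}(0)\ge NLkr/2,\qquad\mathrm{OPT}(0)\le3N\rho\log\Lambda.\tag{3}$$

In both cases the ratio is $\Omega(k\sqrt{Lr/\log\Lambda})$. It remains to substitute $k=\Theta(\log n)$, $r=\Theta(\log m/\log\Lambda)$ and $L=\Theta(\log n\log2\Delta/\log\Lambda)$. □

### B. Changing Requirements

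Multicover requirements can imitate unequal rates.

**Corollary 1.** *For large $n$ and $\log^{16}n\le m\le n$, every deterministic algorithm for Problem 2 has competitive ratio $\Omega(\log^{3/2}n\,\log m/(\log\log n)^{3/2})$. This holds even if $n$ also counts the secondary devices.*

*Proof.* Use the construction with $\Delta=N=\lfloor m^{1/8}\rfloor$. Add sets $F_1,\dots,F_{\Delta-1}$, and put each device of phase $d$ in $F_1,\dots,F_{\mu_d-1}$. To present that device, attach $\mu_d$ secondary devices to it. There are still at most $m$ sets, and at most $2\Lambda^{10}n^{7/8}\le n$ devices in total.

The device must acquire at least one original set. Regard the first such set as its assignment, and run the adversary above. Regard the device as departing when the first of its secondary devices leaves. These times are independent and exponential with rates $\mu_d$.

Until that time, the device keeps its assigned set, and the new sets together with any one original set containing it meet its requirement. Afterwards the new sets alone suffice. So the lower bounds on ALG in (2) and (3) remain valid, and the upper bounds on OPT grow by at most $N$. The bound on the ratio falls by a factor of at most 2, and $\log2\Delta=\Theta(\log m)$. □

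Corollary 1 allows any release rule. ODSRA releases the RB that was assigned earliest [1, Sec. III-B], which is much more costly.

**Proposition 1.** *Every algorithm for Problem 2 that releases the earliest acquired set has ratio at least $(\sqrt n-1)/2$, even if it is randomized. This holds with $n$ primary devices, $n+1$ sets, and requirements at most 2.*

*Proof.* The sets are $E$ and the singletons. At time 0, attach one secondary device to every primary device. If at least $n/2$ singletons are acquired in expectation, stop. The ratio is then at least $n/2$.

Otherwise attach a second secondary device to every primary device, also at time 0. In expectation, at least $n/2$ primary devices acquire $E$ first and their singleton second. Each of them keeps its singleton when exactly one of its secondary devices remains.

At time $t=\frac12\ln n$ the survival probability is $p=1/\sqrt n$. Hence $\mathbb E[\mathrm{ALG}(t)]\ge np(1-p)=\sqrt n-1$, while $\mathbb E[\mathrm{OPT}(t)]\le1+np^2=2$. □

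## IV. SOLUTIONS

We now consider Problem 1. We first give a fractional algorithm, then round it randomly and deterministically for bursts, and finally treat arbitrary arrival times.

Let $\lambda=\log4m$ and $p_e(s)=\min\{1,\exp(-\mu_e(s-a_e))\}$. For the analysis, fix a time $t$, which the algorithms do not know. Let $X$ be the set of devices that arrive by time $t$, and let $K=\mathbb E[\mathrm{OPT}(t)]\le n$. We consider only the part of the run that processes $X$. The optimum is at least 1 whenever a device is present, so
$$K\ge1-\exp\Big(-\sum_{e\in X}p_e(t)\Big)\ge\tfrac12\min\Big\{1,\sum_{e\in X}p_e(t)\Big\}.\tag{4}$$
If $\sum_{e\in X}p_e(t)\le1$, every algorithm has $\mathbb E[\mathrm{ALG}(t)]\le2K$. We therefore assume that this sum exceeds 1, which gives $K\ge1/2$.

### A. Online Fractional Algorithm

We begin with a form of LP duality for the expected optimum.

**Lemma 1.** *Suppose $0\le w_e\le p_e(t)$ for all $e\in X$, and $\sum_{e\in S\cap X}w_e\le\Gamma$ for all $S\in\mathcal S$. Then $\sum_{e\in X}w_e\le(2\Gamma+\ln m)K+1$.*

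*Proof.* Give each device present at time $t$ the value $w_e/p_e(t)\le1$. Let $Y_S$ be the total value in $S$, and let $z=2\Gamma+\ln m$. Independence and the inequality $\exp(y)-1\le2y$ on $[0,1]$ give $\mathbb E[\exp(Y_S)]\le\exp(2\Gamma)$. Hence
$$\mathbb E[(Y_S-z)^+]\le\mathbb E[\exp(Y_S-z)]\le1/m.$$
Summing over an optimal cover shows that the total value is at most $z\,\mathrm{OPT}(t)+\sum_{S\in\mathcal S}(Y_S-z)^+$. Take expectations. □

*1) Pools:* A *pool* of capacity $\kappa\ge1$ keeps a weight $x_S$ for each set, initially $1/m$. Write $x(e)=\sum_{S\ni e}x_S$. An *offer* consists of a device $e$ and a number $w\in[0,1]$.

- If $x(e)\ge1$, the pool *accepts* and nothing changes.
- Otherwise it *rejects*, multiplies $x_S$ by $1+w$ for all $S\ni e$, and is said to do *work* $w$.

When the work since the last reset (or the start) reaches $\kappa$, the pool *resets* every weight to $(x_S+1/m)/2$. Resets divide its life into *epochs*. Within an epoch, weights only increase. The capacity of an epoch is that of its pool.

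**Lemma 2.** *The total weight of a pool is always at most $5\kappa$. A run of consecutive offers with total work $W$ meets at most $W/\kappa+2$ epochs. If $\kappa\ge4K$ and the run offers distinct devices $e\in X$, each with $w\le p_e(t)$, then $W\le6\lambda K$.*

*Proof.* A rejection adds at most $w$ to the total weight, so an epoch adds at most $\kappa+1$. By induction, each epoch starts with total weight at most $\kappa+2$ and ends with at most $2\kappa+3\le5\kappa$.

The run contains at most $W/\kappa+1$ resets, which proves the second statement.

Every weight stays in $[1/m,2]$. A rejection multiplies the affected weights by $1+w\ge2^w$, and a reset at most halves a weight. So the work done in the run on the devices of any one set is at most $\log2m+W/\kappa+1=\lambda+W/\kappa$. Apply Lemma 1, with $w_e$ equal to the work done on $e$ in the run:
$$W\le(2\lambda+2W/\kappa+\ln m)K+1\le3\lambda K+W/2.\qquad\square$$

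*2) Combining Pools:* Fix times $s_1<\dots<s_H$, where $H=2^J$. The *levels* are $c=1,2,4,\dots$, up to the first power of two that is at least $4n$. Level $c$ has a counter $\tau_c$, initially 1. Informally, $s_{\tau_c}$ is the earliest time for which $c$ is still a plausible estimate of the optimum.

For $0\le j\le J$, level $c$ has a pool $(c,j)$ of capacity $c\sqrt{\lambda2^{J-j}}$. The *horizon* of this pool is $2^j\lceil\tau_c/2^j\rceil$. The offers made to one pool under one horizon form a *stage*.

**Algorithm 1:** When device $e$ arrives:

1. Go through the levels with $\tau_c\le H$ in increasing order, and within each level through $j=J,J-1,\dots,0$. Offer $e$ to pool $(c,j)$ with $w=p_e(s_h)$, where $h$ is the pool's horizon. Stop at the first acceptance.
2. For each level $c$, find the pools whose current stage has work at least $2\lambda c$. If there are any, set $\tau_c$ to one more than the largest of their horizons.

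Step 2 ends every stage that has reached its limit. So a stage of level $c$ has work at most $2\lambda c+1\le3\lambda c$.

The *expiry* of $e$ is the smallest horizon under which it was rejected, or $\infty$ if it was never rejected. Define
$$R(H)=\sqrt{\lambda H}+\lambda\log^2(2H).$$

**Lemma 3.** *Let $i$ be any index with $s_i\ge t$.*

*(1) The sum of $p_e(s_i)$ over devices of $X$ with expiry at most $i$ is $O(R(H)K)$.*

*(2) Every other device of $X$ is accepted, and the epochs that accept these devices have total capacity $O(R(H)K)$.*

*Proof.* Let $c^*$ be the level with $4K\le c^*<8K$. By Lemma 2, a stage of this level with horizon at least $i$ has work at most $6\lambda K<2\lambda c^*$. Such a stage never moves the counter, so $\tau_{c^*}\le i$ throughout. Consequently, every device is either accepted at a level $c\le c^*$ or rejected by pool $(c^*,0)$ under a horizon at most $i$.

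Call a stage of pool $(c,j)$ *critical* if its horizon $h$ satisfies $h\le i<h+2^j$. Each pool has at most one critical stage. The first offer of a device under a horizon $h\le i$ always lies in a critical stage. For $j=J$ this holds because $h=H\ge i$. For $j<J$, the previous offer went to pool $(c,j+1)$, whose horizon exceeds $i$ and is at most $h+2^j$.

(1) A device with expiry at most $i$ is thus rejected in a critical stage of a level $c\le c^*$. It causes work $p_e(s_h)\ge p_e(s_i)$ there. The total work of these stages is at most $(J+1)\sum_{c\le c^*}3\lambda c=O((J+1)\lambda K)$.

(2) Every other device is accepted at a level $c\le c^*$, either in a critical stage or under a horizon greater than $i$. Fix $j$, and put $D=2^{J-j}$ and $\kappa_c=c\sqrt{\lambda D}$. Let $W_c$ be the work of pool $(c,j)$ under horizons greater than $i$.

The critical stage and the stages with horizons greater than $i$ form a run of consecutive offers to this pool. By Lemma 2, the epochs that this run meets have total capacity at most
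$$W_c+3\lambda c+2\kappa_c .$$
Over $c\le c^*$, the last two terms sum to $O(\lambda K+K\sqrt{\lambda D})$. The pool has at most $D$ stages, so $W_c\le3\lambda cD$. We bound $\sum_{c\le c^*}W_c$ in three parts.

- Levels with $\kappa_c<4K$ contribute $O(\lambda D\cdot K/\sqrt{\lambda D})=O(K\sqrt{\lambda D})$.
- Levels with $c\le K/D$ contribute $O(\lambda K)$.
- At most $J+4$ levels remain, and each has $W_c\le6\lambda K$ by Lemma 2.

Summing over $D=1,2,4,\dots,H$ gives $O(K\sqrt{\lambda H}+\lambda K(J+1)^2)$. □

*3) The Time Grid:* For bursts we use the times $s_i=\sigma(\exp(i/6q)-1)$. Let $G=O(\log2\Delta)$ be the least power of two that is at least $6\ln(\Delta+2)+1$.

**Lemma 4.** *On a burst, let $i\ge1$ be the least index with $s_i\ge t$. Then $i+q-1\le qG$, and for $e\in X$ and $0\le j<q$,*
$$p_e(t)\le\exp(j+1)\,p_e(s_{i+j})+1/n .$$

*Proof.* Some device has $p_e(t)>1/n$, so $s_{i-1}\le t\le\sigma+q=\sigma(1+\Delta)$. This gives $i-1\le6q\ln(\Delta+2)$ and the first statement.

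For the second we may assume $p_e(t)>1/n$. Then $\mu_e(t-a_e)\le q$. Since $a_e\le\sigma$ and $\mu_e\sigma\le q$, we get $\mu_e(t+\sigma)\le3q$. Also
$$s_{i+j}+\sigma\le(t+\sigma)\exp\Big(\frac{j+1}{6q}\Big)\le(t+\sigma)\Big(1+\frac{j+1}{3q}\Big).$$
Hence $\mu_e(s_{i+j}-t)\le j+1$. □

### B. Online Integer Solution

Rounding normally costs a factor $q$, and the grid has $qG$ points. A randomized algorithm can make one factor of $q$ serve both purposes.

**Algorithm 2:** Run $q$ copies of Algorithm 1. Copy $g\in[q]$ uses the $G$ times $s_g,s_{g+q},\dots,s_{g+(G-1)q}$, and we express its expiries as indices of the full grid.

In every epoch of every pool, draw independent uniform thresholds $\xi_S\in[0,1]$. The epoch *opens* $S$ when $x_S\ge\xi_S$. A copy *succeeds* for $e$ if it accepts $e$ and the accepting epoch has opened a set containing $e$.

Assign $e$ to such a set from the successful copy with the largest expiry. If no copy succeeds, use any set containing $e$.

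**Theorem 2.** *On bursts, Algorithm 2 has competitive ratio*
$$O\Big(\log n\,\big(\sqrt{\log m\log2\Delta}+\log m\,(\log\log4\Delta)^2\big)\Big).$$

*Proof.* The fractional runs are deterministic. An epoch of capacity $\kappa$ opens at most $5\kappa$ sets in expectation. A copy that accepts $e$ fails with probability $\prod_{S\ni e}(1-\min\{1,x_S\})\le\exp(-1)$. These failures are independent across copies and independent of the holding times.

Take $i$ from Lemma 4. For $0\le j<q$, let $C_j$ be the copy that uses $s_{i+j}$. Call $C_j$ *good* for $e$ if the expiry of $e$ in $C_j$ exceeds $i+j$. The indices of a copy are $q$ apart, so good copies have expiry at least $i+q$, and the others have expiry less than $i+q$.

Thus, if some good copy succeeds, $e$ is assigned through a good copy. By Lemma 3(2), the expected number of sets that receive devices of $X$ in this way is $O(qR(G)K)$.

We charge one set for each remaining device that is present at time $t$. Let $j(e)$ be the first $j$ for which $C_j$ is not good for $e$, or $q$ if all copies are good. The expected charge of $e$ is at most $p_e(t)\exp(-j(e))$.

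If $j(e)=q$, this is at most $1/n$. Otherwise Lemma 4 bounds it by $3p_e(s_{i+j(e)})+1/n$. Applying Lemma 3(1) to each $C_j$, the charges total $O(qR(G)K)+1$. Since $K\ge1/2$, the ratio is $O(qR(G))$. □

### C. Derandomization

The deterministic algorithm rounds each epoch so that every accepted device is covered. The potential below follows Alon et al. [2].

**Lemma 5.** *In an epoch of capacity $\kappa$, one can deterministically maintain a growing collection $P$ of $O(\kappa\log n)$ sets that covers every $e\in E$ with $x(e)\ge1$.*

*Proof.* Start with $P=\emptyset$ and a vector $\bar x=0$. We maintain
$$\Phi=\sum_{e\text{ not covered by }P}(2n)^{2\bar x(e)}\le n .$$
Whenever $\delta=\sum_S(x_S-\bar x_S)\ge1/2$, add $\lceil2\delta\ln2n\rceil$ sets to $P$ and replace $\bar x$ by $x$.

If these sets were drawn independently with probabilities $(x_S-\bar x_S)/\delta$, they would all miss $e$ with probability at most $(2n)^{-2(x(e)-\bar x(e))}$. So $\Phi$ would not increase in expectation. The method of conditional expectations finds a choice for which it does not increase.

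An uncovered device has $\bar x(e)<1/2$, because $\Phi\le n$. It also has $x(e)-\bar x(e)<1/2$, so $x(e)<1$. The values of $\delta$ are at least $1/2$ and sum to at most $5\kappa$, which bounds $|P|$. □

**Algorithm 3:** Run one copy of Algorithm 1 on $s_1,\dots,s_H$, where $H$ is the least power of two that is at least $qG$. Round each epoch by Lemma 5. Assign an accepted device to a set containing it from the collection of the accepting epoch. Assign any other device to any set containing it.

**Theorem 3.** *On bursts with $\Delta\le n$, Algorithm 3 is deterministic and has competitive ratio*
$$O\Big(\log^{3/2}n\,\sqrt{\log m\log2\Delta}+\log n\log m\,(\log\log n)^2\Big).$$

*Proof.* Take $i$ from Lemma 4. By Lemmas 3(2) and 5, the devices of $X$ with expiry greater than $i$ use $O(R(H)K\log n)$ sets. By Lemma 3(1), and Lemma 4 with $j=0$, the expected number of other devices present at time $t$ is $O(R(H)K)+1$. Finally, $H=O(\log n\log2\Delta)$. □

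For $\log^{16}n\le m\le n$, the bounds of Theorems 1 and 3 differ by a factor of $O((\log\log n)^{7/2})$.

### D. Arbitrary Arrival Times

**Corollary 2.** *For $\Delta\le n$ and arbitrary arrival times, Problem 1 has a randomized algorithm with ratio $O(\log n\log m\log2\Delta)$ and a deterministic algorithm with ratio*
$$O\Big(\big(\log^{3/2}n\sqrt{\log m}+\log n\log m\,(\log\log n)^2\big)\log2\Delta\Big).$$

*Proof.* Put $e$ in class $u$ if $2^u\le\mu_e<2^{u+1}$. For class $u$, divide time into windows of length $q/2^{u+1}$. After shifting and scaling time, the arrivals of one class in one window form a burst with $\Delta=2$. Serve each such burst by its own run of Algorithm 2 or 3. The optimum of a burst never exceeds that of the whole input.

At most three windows of class $u$ meet $[t-q/2^u,t]$. So Theorem 2 or 3 needs to be applied to only $O(\log2\Delta)$ bursts. Every device from an earlier window has $p_e(t)\le1/n$. By (4), these devices contribute at most $2K$ in expectation. □

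## V. RELATED WORK

For online set cover without departures, Alon et al. [2] gave a deterministic $O(\log n\log m)$-competitive algorithm and a lower bound of $\Omega(\log n\log m/(\log\log n+\log\log m))$. Our private sets and the potential in Lemma 5 adapt their constructions. Multiplicative updates and threshold rounding are standard [3], and the resets of our pools resemble the weight sharing of Herbster and Warmuth [11]. Online multicover is studied in [1] and [12].

Following Doron-Arad and Naor [5], Levin [4] proved the same lower bound for randomized algorithms that learn the sets containing an element only when it arrives. Algorithm 2 is of this kind, and Problem 1 contains online set cover at $t=0$. So among such algorithms Theorem 2 is optimal, up to powers of $\log\log n$, in the parameter range of Theorem 1.

Assigning all devices at once, before a subset survives, is universal set cover. Its worst-case ratio is $\sqrt n$ up to logarithmic factors [6]. For a random subset, Grandoni et al. [7] and Gupta, Kehne and Levin [8] obtain $O(\log mn)$. These are the closest stochastic results, and Lemma 1 is in the spirit of the analysis in [7]. There the distribution, or a sample from it, is available in advance. In Problem 1 an adversary reveals the distribution online, and one assignment must be good at all later times.

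Fully dynamic set cover [9], [10] permits arbitrary departures but lets the algorithm reassign elements. Our lower bounds do not apply to that model.

## VI. CONCLUSIONS

On general set systems, the deterministic $O(\log n\log m)$ guarantee of [1] cannot be extended to exponential holding times without reassignment, whatever release rule is used. For unit requirements, in the parameter range of Theorem 1, we determined the deterministic ratio up to powers of $\log\log n$ for equal rates and for bursts. In both cases randomization recovers $\tilde O(\log n\log m)$.

Two questions remain open. For $m=\Delta=n$ and arbitrary arrival times, we only place the deterministic exponent of $\log n$ between $5/2$ and $3$. For Problem 2 we prove only lower bounds, and we do not know whether some release rule achieves a polylogarithmic ratio.
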